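# Wanted by Few, Unfair in the Eyes of Many: Lower Bounds for Approval Envy under Sparse Additive Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An allocation is ($K$-approval envy)-free if the envy of one agent towards another is never approved by $K$ or more agents. Shams, Beynier, Bouveret and Maudet introduced this notion and observed that no threshold $K$ can be guaranteed, because of objects that everybody wants. We ask what can be guaranteed without such objects. We consider $n$ agents with additive utilities, require all objects to be allocated, and assume that each object has positive value for at most $d$ agents. We show that the threshold cannot be bounded in terms of $d$: for every fixed even $d\ge 8$ and every $\alpha<\frac12-\frac1{d-4}$, envy approved by $\Omega(n^\alpha)$ agents can be unavoidable. For $\log^2 n\le d<n$, the bound rises to $\Omega(n\log d/\log n)$. When $d=\omega((n\log^2 n)^{1/3})$ and $d=o(n/\log n)$, the best guarantee is $(\frac12+o(1))n$, which is what a uniformly random allocation achieves.

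## 1 INTRODUCTION

Envy-freeness is a central requirement in the fair division of indivisible goods, but it often cannot be met. Building on the unanimous envy of Van Parijs [11], Shams et al. [9] proposed to count the envy of an agent only when at least $K$ agents, herself included, prefer the envied share to hers. They showed that the resulting hierarchy is strict from $K=3$ on, and gave algorithms that minimize $K$. The journal version of their paper [10] extends the approach to proportionality.

This relaxation comes with no guarantee of existence. If every agent prefers one particular object to all the others together, then its holder is unanimously envied. Shams et al. therefore turn to experiments, which suggest that moderate thresholds are usually achievable.

Their counterexample needs an object that everybody wants. Suppose instead that each object interests at most $d$ agents. Then unanimous envy can be avoided as soon as $d<n$. Moreover, envy caused by a single object has at most $d$ approvers, so $K=d+1$ suffices in house allocation. One may hope that some function of $d$ suffices in general, by making sure that only small shares are envied.

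We show that this is far from true. Let $\kappa(n,d)$ be the smallest threshold that can be guaranteed for $n$ agents with additive utilities, when each object is valued by at most $d<n$ of them and all objects must be allocated. Our results, for large $n$, are as follows.

- For fixed even $d\ge8$, we have $\kappa(n,d)=\Omega(n^\alpha)$ for every $\alpha<\frac12-\frac1{d-4}$, while $\kappa(n,d)=O(n^{1-1/d})$. Eight interested agents per object are thus enough to force polynomially many approvers.
- For $d\ge\log^2 n$, we have $\kappa(n,d)=\Omega(n\log d/\log n)$. This is always within a logarithmic factor of the upper bound $n$. It is tight up to a constant factor when $d\ge n^c$ for a fixed $c>0$.
- For $d=\omega((n\log^2n)^{1/3})$ and $d=o(n/\log n)$, we have $\kappa(n,d)=(\frac12+o(1))n$. In this range, the optimal allocation is asymptotically no better, in the worst case, than one drawn at random without looking at the preferences.
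- The strict majority threshold singled out in [9] can be out of reach already for some $d=O(n^{3/4}\sqrt{\log n})$.

To our knowledge, approval envy has not been studied under this restriction before. The counterexample of [9], restricted to $d$ interested agents, gives only $\kappa(n,d)\ge d+1$ for $d\ge2$.

**Outline of the paper.** Section 2 fixes the model. Section 3 gives two simple upper bounds, against which our constructions can be measured. The lower bounds for constant $d$ and for $d\ge\log^2n$ are proved in Sections 4 and 5. Section 6 deals with thresholds around $n/2$.

## 2 MODEL AND DEFINITIONS

An instance consists of agents $\mathcal N=\{a_1,\dots,a_n\}$, objects $\mathcal O=\{o_1,\dots,o_m\}$, and an additive utility function $u_i$ with nonnegative rational values for each agent $a_i$. An allocation $\pi$ is a partition of $\mathcal O$ into possibly empty shares $\pi_1,\dots,\pi_n$. Agent $a_k$ *prefers* $A$ to $B$ if $u_k(A)>u_k(B)$, and $a_i$ *envies* $a_j$ (or the share $\pi_j$) if she prefers $\pi_j$ to $\pi_i$. We write $\log$ for the binary logarithm.

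**Definition 1 (Approval envy [9]).** If $a_i$ envies $a_j$, the *weight* of this envy is the number of agents who prefer $\pi_j$ to $\pi_i$. An allocation is *($K$-app envy)-free* if every envy has weight less than $K$. It is *strict majority approval envy-free* (SM-app-EF) if this holds for $K=\lceil n/2\rceil$.

An agent *values* an object if her utility for it is positive. Bounding the number of agents who value each object was proposed by Christodoulou et al. [2] in the study of envy-freeness up to any good, where it has received much attention since [1, 6, 7].

**Definition 2 (Worst-case threshold).** An instance is *$d$-sparse* if each object is valued by at most $d$ agents. For $1\le d<n$, we denote by $\kappa(n,d)$ the least $K$ such that every $d$-sparse instance with $n$ agents has a ($K$-app envy)-free allocation.

This quantity is nondecreasing in $d$, and unanimous envy can always be avoided:

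**Observation 1.** *For $d<n$, we have $\kappa(n,d)\le n$.*

Indeed, give each object to an agent who does not value it. Then no agent approves an envy directed at herself.

All our constructions use groups of identical agents who essentially count objects. Put $\delta_j=2^{-j-1}$ and $\delta(A)=\sum_{o_j\in A}\delta_j$. The map $\delta$ is injective and takes values in $[0,\frac12)$.

**Definition 3 (Club).** A *club on* $Y\subseteq\mathcal O$ is a set of agents who all have the utility function $A\mapsto|A\cap Y|+\delta(A\cap Y)$.

**Observation 2.** *Consider a club on $Y$ and any allocation.*

(a) *A member prefers $A$ to $B$ whenever $|A\cap Y|>|B\cap Y|$.*

(b) *Any members whose shares meet $Y$ can be listed so that each one envies the previous one.*

(c) *If $Y=\mathcal O\neq\emptyset$ and the club has $g\ge2$ members, then some member, with share $B$, envies a share $A$ such that $|A|\ge m/n$ and $|B|\le\min\{|A|,m/g\}$. All $g$ members approve this envy.*

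*Proof.* Part (a) holds because $\delta<1$. Disjoint sets, at least one of which meets $Y$, have different utilities, and this gives (b). For (c), let $A$ be the share that the club likes best, and let $B$ be the worst share held by a member. By (a), $A$ is a largest share and $B$ is a smallest share among those of the members. Since $A$ is nonempty, it is strictly better than every other share. Since $g\ge 2$, the holder of $B$ is not the holder of $A$. ∎

In the constructions, distinct clubs are disjoint, and agents who are given no role value no object.

## 3 TWO UPPER BOUNDS

Our first bound comes from allocating the objects at random. We use a tail bound of Gavinsky et al. [4, Theorem 1.1], in the following form. Let $Z$ be a sum of $n$ Boolean functions of independent random variables, where each variable is an argument of at most $d$ of the functions. Then $\Pr[Z\ge \mathbb EZ+x]\le \exp(-2x^2/(nd))$ for all $x>0$.

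**Proposition 1.** $\kappa(n,d)\le\lceil n/2+\sqrt{nd\ln n}\,\rceil$.

*Proof.* Give each object independently to a uniformly random agent. Fix $i\ne j$, and let $Z$ be the number of agents who prefer $\pi_j$ to $\pi_i$. By symmetry, $\mathbb EZ\le n/2$. The owner of an object affects the opinion of at most $d$ agents. Hence $\Pr[Z\ge n/2+\sqrt{nd\ln n}]\le n^{-2}$. There are only $n(n-1)$ pairs $(i,j)$, so some allocation avoids all these events. ∎

When $d$ is small, it is better to put together objects that interest the same agents.

**Proposition 2.** $\kappa(n,d)\le 12\,n^{1-1/d}$.

*Proof.* If $n^{1/d}\le e$, this follows from Observation 1. Otherwise let $t=\lfloor dn^{1/d}/e\rfloor$. Then $d\le t\le n$ and $\binom td\le(et/d)^d\le n$.

Split the agents into $t$ classes of size at most $2n/t$, and reserve one share for each choice of $d$ classes. Put each object in a share whose classes contain all the agents who value it. Each share then has positive utility for at most $2dn/t\le4e\,n^{1-1/d}$ agents. This bounds the weight of every envy, and $4e+1<12$. ∎

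In particular, $\kappa(n,d)=o(n)$ whenever $d=o(\log n)$.

## 4 A CONSTANT NUMBER OF AGENTS PER OBJECT

We first need a pattern of interests in which small sets of objects attract almost disjoint sets of agents. This is provided by the standard random construction of expanders (see [5]), which we include with the parameters we need.

**Lemma 1.** *Let $r,q,m,s$ be positive integers and $0<\varepsilon<1$. Suppose that $\varepsilon r\ge1$, $s\le q$, $m\ge3q\ln(3rq)$, and*
$$\frac{em}{s}\,2^r\Big(\frac sq\Big)^{\varepsilon r}\le\frac14. \tag{1}$$
*Then each of $m$ objects $o$ can be given an $r$-element subset $\Gamma(o)$ of a set of $rq$ points so that, writing $\Gamma(A)=\bigcup_{o\in A}\Gamma(o)$:*

(a) *$|\Gamma(A)|\ge(1-\varepsilon)r|A|$ whenever $|A|\le s$;*

(b) *$|\Gamma(A)\setminus\Gamma(B)|\ge r\big((1-\varepsilon)|A|-\varepsilon|B|\big)$ whenever $A,B$ are disjoint and $|A|+|B|\le s$;*

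(c) *each point lies in $\Gamma(o)$ for at most $2m/q$ objects $o$.*

*Proof.* Split the points into $r$ parts of size $q$. Let each object choose one point from each part, uniformly and independently.

Reveal the $rk$ choices of a fixed set of $k\le s$ objects one by one. Each choice repeats an earlier point with conditional probability at most $k/q$. So there are at least $\varepsilon rk$ repetitions with probability at most $2^{rk}(k/q)^{\varepsilon rk}$. Hence (a) fails with probability at most
$$\sum_{k=1}^s\Big[\frac{em}k\,2^r\Big(\frac kq\Big)^{\varepsilon r}\Big]^k\le\sum_{k\ge1}4^{-k}=\frac13,$$
where we used (1) and the fact that the bracket is nondecreasing in $k$.

By the Chernoff bound, (c) fails with probability at most $rq\,e^{-m/(3q)}\le\frac13$. Finally, (b) follows from (a), since $|\Gamma(A)\setminus\Gamma(B)|\ge|\Gamma(A\cup B)|-r|B|$. ∎

Expansion says nothing about the comparison of two large shares. To handle these, we place at each point two agents who break ties in opposite ways. If the envied share has objects at a point, then silencing both agents requires the envious agent to hold strictly more objects there. She cannot do this almost everywhere and still have the smaller share.

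**Proposition 3.** *Fix an even $d\ge8$ and $0<\alpha<\frac12-\frac1{d-4}$. For all large $n$, there is a $d$-sparse instance with $n$ agents and $n\lceil n^\alpha\rceil$ objects in which every allocation has an envy of weight $\Omega(n^\alpha)$. In particular, $\kappa(n,d)=\Omega(n^\alpha)$.*

*Proof.* Let $r=(d-2)/2$. The assumption on $\alpha$ says that $1-\alpha<(1-2\alpha)r/2$. We can therefore fix $\varepsilon\in(1/r,1/2)$ such that $1-\alpha<(1-2\alpha)\varepsilon r$. Put
$$T=\lceil n^\alpha\rceil,\qquad m=nT,\qquad s=2T^2,\qquad q=\Big\lfloor\frac{n-2}{2r}\Big\rfloor .$$
The left-hand side of (1) is $O(n^{1-\alpha-(1-2\alpha)\varepsilon r})=o(1)$. The other assumptions of Lemma 1 also hold for large $n$.

The instance has a club of two agents on $\mathcal O$, and two agents $v^+,v^-$ for each point $v$. If $v\in\Gamma(o_j)$, then $v^+$ gives utility $1+\delta_j$ to $o_j$ and $v^-$ gives it utility $1-\delta_j$. They value no other object. Each object is thus valued by $2r+2=d$ agents.

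Consider any allocation. By Observation 2(c), the holder of a share $B$ envies a share $A$ with $|A|\ge\max\{T,|B|\}$. Let $A_v=\{o\in A:v\in\Gamma(o)\}$, define $B_v$ likewise, and let
$$X=\{v\in\Gamma(A):|A_v|\ge|B_v|\}.$$
For each $v\in X$, at least one of $v^+,v^-$ approves the envy. Indeed, both do if $|A_v|>|B_v|$. If $|A_v|=|B_v|$, then the two sets are nonempty and disjoint, so $\delta(A_v)\ne\delta(B_v)$ and exactly one of the two agents does. It remains to show that $|X|=\Omega(T)$.

Suppose first that $|A|\le T^2$. Then $|A|+|B|\le s$. Since $X\supseteq\Gamma(A)\setminus\Gamma(B)$, Lemma 1(b) gives $|X|\ge(1-2\varepsilon)rT$.

Suppose now that $|A|>T^2$. Summing over all points, we have
$$\sum_v\big(|B_v|-|A_v|\big)=r\big(|B|-|A|\big)\le0 .$$
In this sum, a point outside $\Gamma(A)$ contributes at least $0$, and a point of $\Gamma(A)\setminus X$ contributes at least $1$. By Lemma 1(c), a point of $X$ contributes at least $-2m/q$. Therefore
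$$|\Gamma(A)|\le(1+2m/q)\,|X|.$$
Lemma 1(a), applied to $T^2$ objects of $A$, gives $|\Gamma(A)|\ge(1-\varepsilon)rT^2$. As $m/q=O(T)$, we obtain $|X|=\Omega(T)$. ∎

In a $d$-sparse instance, any allocation into shares of size $T$ has all its weights bounded by $dT$. On the instances above, an arbitrary allocation into shares of equal size is therefore optimal up to a constant factor.

## 5 ALMOST LINEAR THRESHOLDS

The previous argument stops short of $\sqrt n$, because its two cases pull in opposite directions. To go further, we arrange the objects in layers of decreasing importance, and look only at an initial segment in which every share is still small enough to expand. In such a segment, an envious agent must hold many more objects than the agent she envies. Along a club, this growth leads to a contradiction.

A club on every initial segment would destroy sparsity. Instead, we decompose the segments according to their digits, as in the prefix-sum structure of Fenwick [3].

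**Proposition 4.** *There is an absolute constant $c>0$ such that, for all large $n$ and all $d$ with $\log^2n\le d<n$,*
$$\kappa(n,d)\ge c\,\frac{n\log d}{\log n}.$$

*Proof.* **Layers.** Put
$$\varepsilon=\tfrac18,\quad r=\lceil3\log n\rceil,\quad q=\Big\lfloor\frac n{2r}\Big\rfloor,\quad \ell=\lfloor2^{-18}q\rfloor,\quad s=4\ell,\quad \Lambda=\Big\lfloor\frac n{16}\Big\rfloor,\quad m=\Lambda\ell .$$
Since $s/q\le2^{-16}$, the left-hand side of (1) is at most $em2^{-r}\le e/n$. So Lemma 1 applies for large $n$.

Each point $v$ is an agent, who gives utility $2^{-j}$ to $o_j$ if $v\in\Gamma(o_j)$, and utility $0$ otherwise. There are $rq\le n/2$ such agents. For $0\le t\le\Lambda$, let $P_t=\{o_1,\dots,o_{t\ell}\}$ be the union of the first $t$ layers of $\ell$ objects. An object of $P_t$ that $v$ values is worth more to her than all objects outside $P_t$ together. Consequently,
$$\text{every agent in }\Gamma(A\cap P_t)\setminus\Gamma(B\cap P_t)\text{ prefers }A\text{ to }B. \tag{2}$$

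**Clubs.** Let $b=\lceil d^{1/4}\rceil$ and $h=\lceil\log n/\log b\rceil$. Then $b^h>\Lambda$ and $h\le5\log n/\log d$.

For $1\le t\le\Lambda$, let $k\in\{0,\dots,h-1\}$ be the position of the lowest nonzero digit of $t$ in base $b$. Let $t'$ be obtained by replacing this digit by $0$. We call $Y_t=P_t\setminus P_{t'}$ an *interval of level $k$*. The intervals have three properties.

- Each $P_t$ is a disjoint union of intervals of distinct levels, obtained by erasing the nonzero digits of $t$ one at a time.
- There are at most $\Lambda/2^k$ intervals of level $k$, since $b^k$ must divide $t$.
- An object lies in fewer than $b$ intervals of level $k$. Indeed, $t'$ must be the largest multiple of $b^{k+1}$ strictly below the index of its layer, and only the erased digit is free.

Put $w_k=\frac1{2h}+2^{-k-2}$, so that $\sum_{k<h}w_k\le1$. On each interval of level $k$, we place a club with
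$$g_k=1+\lceil\log(1/w_k)\rceil\le3+\min\{k,\log h\}$$
members. The clubs use at most $\Lambda\sum_{k\ge0}(k+3)2^{-k}=8\Lambda\le n/2$ agents. Each object is valued by at most $r+hb(3+\log h)$ agents. Since $\log n\le\sqrt d$, this is $O(d^{3/4}\log d)$, so the instance is $d$-sparse for large $n$.

**Envy.** Let $\mu=m/n\le\ell$ and $W=r\mu/(4h)$. Since $r\mu=\Theta(n)$, we have $W=\Omega(n\log d/\log n)$. Suppose, for a contradiction, that every envy in some allocation has weight less than $W$.

Let $t$ be the least index such that some share has at least $\mu$ objects in $P_t$. It exists because $P_\Lambda=\mathcal O$. Write $\|A\|=|A\cap P_t|$. Let $A^*$ be a share maximizing this quantity, and put $M=\|A^*\|$. By the minimality of $t$,
$$\mu\le M<\mu+\ell\le s/2 .$$

We claim that
$$\text{if the holder of }B\text{ envies a share }A\text{ with }\|A\|\ge\tfrac{\mu}{2h},\text{ then }\|B\|>3\|A\|. \tag{3}$$
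Indeed, by (2) and Lemma 1(b), this envy has weight at least $r(7\|A\|-\|B\|)/8$. Its weight is also less than $W\le r\|A\|/2$, and (3) follows.

By (3) and the maximality of $M$, nobody envies $A^*$. Since $\sum_k w_k\le 1$, the decomposition of $P_t$ contains an interval $Y$, of some level $k$, such that $|A^*\cap Y|\ge w_kM$. By Observation 2(a), every member of the club on $Y$ holds at least $w_kM\ge\mu/(2h)$ objects of $Y\subseteq P_t$.

List these $g_k$ members as in Observation 2(b), and apply (3) to each consecutive pair. The share $B$ of the last member satisfies
$$\|B\|>3^{g_k-1}w_kM\ge M,$$
which contradicts the choice of $M$. ∎

Together with Observation 1, this gives the order of growth for every polynomial $d$.

**Corollary 1.** *For every fixed $0<c<1$, we have $\kappa(n,d)=\Theta(n)$ whenever $n^c\le d<n$.*

## 6 THE MAJORITY THRESHOLD

We now show that the constant $\frac12$ in Proposition 1 cannot be improved. For this we use a jury of agents with random lexicographic preferences. Union bounds over random utilities were used by Manurangsi and Suksompong [8] to rule out envy-free allocations. Here they ensure that the vote between two shares of moderate size depends essentially on their cardinalities.

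**Lemma 2.** *Let $N,m,s$ be positive integers and $0<p\le1$, with $pN\ge3\ln(3m)$. There are additive utilities for $N$ agents, called jurors, over $m$ objects, with the following properties. Each object is valued by at most $2pN$ jurors. For all disjoint $A,B$ with $A\neq\emptyset$ and $|A|+|B|\le s$, the number of jurors who prefer $A$ to $B$ is at least*
$$N\,\frac{|A|}{|A|+|B|}\big(1-e^{-p|A|}\big)-\sqrt{Ns\ln(2m+1)} .$$

*Proof.* Independently, each juror keeps each object with probability $p$ and orders the kept objects uniformly at random. She gives utility $2^{-i}$ to the $i$-th kept object, and $0$ to the objects not kept.

She prefers $A$ to $B$ exactly when she keeps some object of $A\cup B$ and the first such object lies in $A$. This has probability
$$\frac{|A|}{|A|+|B|}\big(1-(1-p)^{|A|+|B|}\big).$$
By Hoeffding's inequality, the stated bound fails for a given pair with probability at most $(2m+1)^{-2s}$. There are at most $(2m+1)^s$ pairs, so it fails for some pair with probability at most $\frac13$. By the Chernoff bound, some object is kept by more than $2pN$ jurors with probability at most $me^{-pN/3}\le\frac13$. ∎

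Lemma 2 is useful only for shares of $O(n/\log n)$ objects, so the members of a club may escape the jury by taking larger shares. We make this escape too costly. A large share forces other agents to take large shares too, until there are not enough objects for all of them.

**Proposition 5.** *For every $0<\varepsilon<\frac12$, there is a constant $C$ such that $\kappa(n,d)\ge(\frac12-\varepsilon)n$ for all large $n$ and all $d$ with $C(n\ln^2n)^{1/3}\le d<n$.*

*Proof.* Implicit constants may depend on $\varepsilon$. Put $\gamma=\varepsilon/3$ and $D=(n\ln^2n)^{1/3}$, and let
$$N=\lceil(1-\gamma)n\rceil,\qquad T=\big\lceil(n/\ln n)^{2/3}\big\rceil,\qquad t=\Big\lfloor\frac{\gamma^2N}{8T\ln n}\Big\rfloor,\qquad Q=2tT,$$
$$m=t\Big\lceil\frac{nT}t\Big\rceil,\qquad p=\frac{\ln(1/\gamma)}T,\qquad \lambda=\Big\lceil\frac{\ln Q}{\ln(1+\gamma)}\Big\rceil,\qquad g=\lambda+1+\Big\lceil\frac{2m}{tQ}\Big\rceil .$$
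Then $t=\Theta((n/\ln n)^{1/3})$, $pN=\Theta(D)$, $\lambda=O(\ln n)$ and $g=\Theta(n/t^2)=\Theta(D)$.

**The instance.** Take $N$ jurors from Lemma 2, with $s=2Q$. For large $n$ we have $\ln(2m+1)\le2\ln n$. Since $Q\le\gamma^2N/(4\ln n)$, the error term of the lemma is at most $\gamma N$.

Split the objects into $t$ blocks of size $m/t$. Place a club of $g$ members on each block, and a club of $\lambda+1$ members on $\mathcal O$. The clubs use $tg+\lambda+1=o(n)$ agents, so there is room for them. Each object is valued by at most $2pN+g+\lambda+1=O(D)$ agents, which determines $C$.

Suppose, for a contradiction, that every envy in some allocation has weight less than $(\frac12-2\gamma)N$. Call a share *large* if it has more than $Q$ objects.

**Two consequences.** First,
$$\text{if the holder of }B\text{ envies a share }A\text{ with }|A|\ge T,\text{ then }|B|>\min\{(1+\gamma)|A|,\,Q\}. \tag{4}$$
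Otherwise, choose $A'\subseteq A$ of size $\min\{|A|,Q\}\ge T$. Then $|B|\le(1+\gamma)|A'|$ and $|A'|+|B|\le s$. By Lemma 2, at least
$$N\,\frac{1-\gamma}{2+\gamma}-\gamma N\ge\Big(\frac12-2\gamma\Big)N$$
jurors prefer $A'$ to $B$. They also prefer $A$ to $B$, contrary to our assumption.

Second, in any club on a set $Y$,
$$\text{at most }\lambda\text{ members hold a share that is not large and has at least }T\text{ objects of }Y. \tag{5}$$
Otherwise, list $\lambda+1$ such members as in Observation 2(b). By (4), each share is more than $1+\gamma$ times as big as the previous one. The last share then has more than $(1+\gamma)^\lambda\ge Q$ objects, although it is not large.

**A large share exists.** Some share has at least $m/n\ge T$ objects. A member of the club on $\mathcal O$ with fewer than $T$ objects would envy it, contradicting (4). So all $\lambda+1$ members hold at least $T$ objects. By (5), one of them holds a large share.

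**There are too many large shares.** Call a block *busy* if some large share contains at least $T$ of its objects, and let $\beta$ be the number of busy blocks. A large share has fewer than $tT=Q/2$ objects in blocks that are not busy. It therefore has more than $Q/2$ objects in busy blocks. In particular, $\beta\ge1$.

Consider a member of the club on a busy block. If she holds fewer than $T$ objects of this block, then she envies a large share, so her own share is large by (4). By (5), all but at most $\lambda$ of the other members hold large shares as well. Hence there are at least $\beta(g-\lambda)$ large shares. Counting their objects in busy blocks gives
$$\beta(g-\lambda)\,\frac Q2\le\beta\,\frac mt ,$$
which contradicts the definition of $g$.

Every allocation therefore has an envy of weight at least $(\frac12-2\gamma)N\ge(\frac12-\varepsilon)n$. ∎

Propositions 1 and 5 determine the worst-case threshold asymptotically.

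**Corollary 2.** *If $d=\omega((n\log^2n)^{1/3})$ and $d=o(n/\log n)$, then $\kappa(n,d)=(\frac12+o(1))n$.*

This leaves open on which side of $n/2$ the threshold lies. For somewhat larger $d$, the votes of a single club outweigh the error term of the jury.

**Proposition 6.** *There is an absolute constant $C$ such that $\kappa(n,d)>n/2+d/8$ for all large $n$ and all $d$ with $Cn^{3/4}\sqrt{\ln n}\le d<n$. In particular, some $d$-sparse instance then has no SM-app-EF allocation.*

*Proof.* Put
$$g=\lfloor d/2\rfloor,\quad N=n-g,\quad p=\frac d{4n},\quad T=\Big\lceil\frac{\ln n}p\Big\rceil,\quad m=nT,\quad Q=\Big\lceil\frac mg\Big\rceil\ge T .$$
For large $n$ we have $pN\ge d/8\ge3\ln(3m)$. Take $N$ jurors from Lemma 2 with $s=2Q$, and a club of $g$ members on $\mathcal O$. Each object is valued by at most $g+2pN\le d$ agents. Since $Q=O(n^2\ln n/d^2)$, the error term of the lemma is $O(n^{3/2}\ln n/d)$. This is at most $d/16$ if $C$ is large enough.

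In any allocation, Observation 2(c) gives a member with share $B$ who envies a share $A$, where $|A|\ge T$ and $|B|\le\min\{|A|,Q\}$. Apply Lemma 2 to a subset of $A$ of size $\min\{|A|,Q\}$ and to $B$. Counting the club as well, this envy has weight at least
$$g+\frac N2\Big(1-\frac1n\Big)-\frac d{16}\ \ge\ \frac n2+\frac{g-1}2-\frac d{16}\ \ge\ \frac n2+\frac d8 .\qquad∎$$

## 7 CONCLUSION

Excluding objects that everybody wants makes unanimous envy avoidable, but it does not guarantee a small approval threshold. With additive utilities, eight interested agents per object can force a polynomial threshold, and polylogarithmically many can force an almost linear one. For $d=n^c$ with $\frac13<c<1$, the worst-case threshold is asymptotically half of the agents.

These results are asymptotic, and several gaps remain. For fixed even $d\ge8$, we only locate the exponent between $\frac12-\frac1{d-4}$ and $1-\frac1d$, and our constructions say nothing about $d\le7$. For $d=\log^2n$, we do not know whether the threshold is linear in $n$. It would also be interesting to find the largest $d$ for which SM-app-EF allocations are guaranteed. By Propositions 2 and 6, it is $\Omega(\log n)$ and $O(n^{3/4}\sqrt{\log n})$.
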